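\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\n}{{\sim}}
\newcommand{\heading}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\bigskip}
\newcommand{\stat}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\noindent{\Large\textbf{Rough set representation of three-valued\\
{\L}ukasiewicz algebras, directly from the axioms}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We give a short proof of Iturrioz's theorem that
each three-valued {\L}ukasiewicz algebra is isomorphic to an algebra of rough
sets, with the same approximation space and the same embedding. The proof uses
only the defining identities and the prime filter theorem for distributive
lattices.

\medskip

\noindent\textbf{Key Words:}

\noindent{\small Rough sets, approximation spaces, three-valued {\L}ukasiewicz
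algebras, prime filters}

\heading{\S1. Introduction}

In Pawlak's theory \cite{Paw}, a set is described by its two approximations
with respect to an equivalence relation, and the pair of approximations is
called a rough set. Iturrioz \cite[Theorem 3.2]{It99} proved that any
three-valued {\L}ukasiewicz algebra is isomorphic to an algebra of such pairs.
Her objects are the prime filters of the algebra, two of them being equivalent
when they are comparable.

The earlier proofs known to us rest on a structure theory. The one in
\cite{It99} quotes the Boolean properties of the modal operators, the Kleene
law, the decomposition of the set of prime filters into chains, and Moisil's
determination principle. It then proves two lemmas and six auxiliary
equalities. One may instead combine Comer's representation of regular double
Stone algebras \cite{Com} with Varlet's translation between the two classes
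(see \cite{BFGR}). J\"arvinen and Radeleczki \cite{JR} treat a larger class,
using Varlet's theorem on chains of prime filters and a previous representation
theorem for algebraic lattices. The route that is quickest to state embeds the
algebra in a power of the three-element chain, and reads that power as the
rough sets of a space with two-element classes (compare \cite{KB} for Kleene
algebras). It leaves the work to Moisil's embedding theorem \cite{Moi,BFGR},
and in general gives a different space. A related representation, for
three-valued symmetrical Heyting algebras, is due to Celani \cite{Cel}.

Our purpose is to show that this theory can be bypassed. The possibility
operator $\nabla$ has three axioms. The first two say that the inverse image
under $\nabla$ of a prime filter $P$ is the union of $P$ and a second prime
filter. The third says that this union is closed under meets, so one of the two
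filters contains the other. The smaller filter gives the lower approximation
and the larger gives the upper one. No further identity for $\nabla$ has to be
derived or quoted.

The space and the embedding are those of \cite{It99}, and the second filter
comes from the involution of Bia{\l}ynicki-Birula and Rasiowa \cite{BR}. The
statements of our two lemmas are known too. The formula of Lemma 3.1 is
obtained in \cite[\S5]{It07}, in another signature, as a consequence of the
chain decomposition. We also recall it from the theory of tetravalent modal
algebras of A.~Monteiro and Loureiro, where only the first two axioms are
assumed; see \cite{Lou} for the prime filters of those algebras. Lemma 3.2 is a
form of the chain decomposition, for which see \cite{Mon80}. What we contribute
is the deduction: once the formula is proved first, the chain decomposition and
the representation each follow in a few lines.

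The definitions are in \S2 and the proof is in \S3. In \S4, membership
functions are used to recover, as consequences, Moisil's embedding theorem, his
determination principle and the Kleene law.

\heading{\S2. Preliminaries}

An \textbf{approximation space} $(\Ob,R)$ is a set with an equivalence
relation. We allow $\Ob=\emptyset$, only in order to cover the one-element
algebra. Write $|u|$ for the class of $u$. For $X\subseteq\Ob$ put
$\neg X=\Ob\setminus X$ and
\[
LX=\{u: |u|\subseteq X\},\qquad MX=\{u: |u|\cap X\neq\emptyset\}.
\]
The pair $(LX,MX)$ is a \textbf{rough set}. An \textbf{algebra of rough
subsets} of $(\Ob,R)$ is a collection of rough sets which contains
$1=(\Ob,\Ob)$ and is closed under the operations
\begin{align*}
(U,V)\wedge(U',V')&=(U\cap U',V\cap V'), & \n(U,V)&=(\neg V,\neg U),\\
(U,V)\vee(U',V')&=(U\cup U',V\cup V'), & \nabla(U,V)&=(V,V).
\end{align*}
These are the operations of \cite{It99}.

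A \textbf{prime filter} of a bounded distributive lattice is a subset $P$ such
that $1\in P$, $0\notin P$ and
\begin{equation}\label{prime}
\begin{aligned}
x\wedge y\in P&\iff x\in P\text{ and }y\in P,\\
x\vee y\in P&\iff x\in P\text{ or }y\in P.
\end{aligned}
\end{equation}
The one result we quote is the \textbf{prime filter theorem} of Birkhoff and
Stone \cite{Sto}: \emph{given two distinct elements of a bounded distributive
lattice, some prime filter contains exactly one of them.}

A \textbf{De Morgan algebra} is a bounded distributive lattice with an
operation $\n$ such that $\n\n x=x$ and $\n(x\wedge y)=\n x\vee\n y$. For a
prime filter $P$ put, as in \cite{BR},
\[
g(P)=\{x:\n x\notin P\}.
\]
Since $\n$ exchanges $\wedge$ with $\vee$ and $0$ with $1$, the set $g(P)$ is
again a prime filter. By its definition $g$ reverses inclusion and satisfies
$g(g(P))=P$. In particular the \textbf{orbits} $\{P,g(P)\}$ partition the set
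of prime filters.

\heading{\S3. Three-valued {\L}ukasiewicz algebras as algebras of rough sets}

As in \cite{Mon63,It99}, a \textbf{three-valued {\L}ukasiewicz algebra} is a De
Morgan algebra $A$ with a unary operation $\nabla$ such that
\begin{align}
\n x\vee\nabla x&=1,\tag{A1}\\
\n x\wedge\nabla x&=\n x\wedge x,\tag{A2}\\
\nabla(x\wedge y)&=\nabla x\wedge\nabla y.\tag{A3}
\end{align}
Let $\Ob$ be the set of prime filters of $A$. For $P\in\Ob$ write
\[
P^-=P\cap g(P),\qquad P^+=P\cup g(P).
\]

\stat{Lemma 3.1.} For $P\in\Ob$ and $x\in A$, we have $\nabla x\in P$ if and
only if $x\in P^+$.

\stat{Proof.} If $x\in g(P)$, then $\n x\notin P$, and (A1) gives
$\nabla x\in P$. If $x\notin g(P)$, then $\n x\in P$, and (A2) gives
$\nabla x\in P\iff x\in P$. \hfill$\square$

\stat{Lemma 3.2.} Two prime filters of $A$ are comparable under inclusion if
and only if they lie in the same orbit.

\stat{Proof.} By Lemma 3.1 and (A3), $P\cup g(P)$ is closed under $\wedge$. If
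there were $x\in P\setminus g(P)$ and $y\in g(P)\setminus P$, then $x\wedge y$
would lie in neither filter. So $P$ and $g(P)$ are comparable, that is,
\begin{equation}\label{orbit}
\{P,g(P)\}=\{P^-,P^+\}.
\end{equation}

Conversely, let $P\subseteq Q$, so that $g(Q)\subseteq g(P)$. By Lemma 3.1 the
map $P\mapsto P^+$ preserves inclusion. Hence
\[
P^+\subseteq Q^+=g(Q)^+\subseteq g(P)^+=P^+.
\]
By \eqref{orbit}, the orbits of $P$ and $Q$ share the element $P^+=Q^+$, so
they coincide. \hfill$\square$

\stat{Theorem 3.1. Representation Theorem} (Iturrioz). Let $A$ be a
three-valued {\L}ukasiewicz algebra. Comparability is an equivalence relation
$R$ on the set $\Ob$ of its prime filters, and the map
\[
h(x)=(Ls(x),Ms(x)),\qquad\text{where } s(x)=\{P\in\Ob:x\in P\},
\]
is an isomorphism of $A$ onto an algebra of rough subsets of $(\Ob,R)$.

\stat{Proof.} By Lemma 3.2, $R$ is an equivalence relation with classes
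$\{P,g(P)\}$. Therefore
\begin{equation}\label{approx}
Ls(x)=\{P:x\in P^-\},\qquad Ms(x)=\{P:x\in P^+\}.
\end{equation}

\emph{Lattice operations.} By \eqref{orbit}, $P^-$ and $P^+$ are prime filters.
So \eqref{prime} and \eqref{approx} show that $h$ preserves $\wedge$, $\vee$
and $1$.

\emph{Negation.} By the definition of $g$, the element $\n x$ lies in both $P$
and $g(P)$ exactly when $x$ lies in neither. Thus $Ls(\n x)=\neg Ms(x)$.
Replacing $x$ by $\n x$ gives $Ms(\n x)=\neg Ls(x)$. So $h(\n x)=\n h(x)$.

\emph{Possibility.} Lemma 3.1 and \eqref{approx} give $s(\nabla x)=Ms(x)$. This
set is a union of classes, hence is fixed by $L$ and $M$. So
$h(\nabla x)=(Ms(x),Ms(x))=\nabla h(x)$.

\emph{Injectivity.} By \eqref{approx}, $h(x)$ determines for every $P$ whether
$x\in P^-$ and whether $x\in P^+$. By \eqref{orbit}, $P$ is one of these two
filters. So $h(x)$ determines which prime filters contain $x$, and this
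determines $x$ by the prime filter theorem.

The image of $h$ consists of rough sets, and it is closed under the operations
because $h$ preserves them. \hfill$\square$

\stat{Remark.} The prime filter theorem, which is also used in \cite{It99},
involves neither $\n$ nor $\nabla$. Some principle of this kind is unavoidable:
for a Boolean algebra with $\nabla x=x$, any representation by rough sets
consists of pairs $(V,V)$, and so yields Stone's representation by a field of
sets.

\heading{\S4. Membership functions and Moisil's theorems}

This section is not needed for Theorem 3.1. Let $\mathbf 3$ be the chain
$\{0,1/2,1\}$ with $\n t=1-t$, $\nabla0=0$ and $\nabla(1/2)=\nabla1=1$.
Pawlak's \textbf{membership function} $\mu_X$ of a set $X\subseteq\Ob$ (see
\cite[\S4]{It99}) equals $1$ on $LX$, $1/2$ on $MX\setminus LX$, and $0$
elsewhere.

\stat{Proposition 4.1} (Moisil's embedding theorem). In the notation of
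Theorem 3.1, the map $x\mapsto\mu_{s(x)}$ embeds $A$ in $\mathbf 3^{\Ob}$.

\stat{Proof.} At each point of $\Ob$, the characteristic functions of two sets
$U\subseteq V$ take one of the pairs of values $(0,0)$, $(0,1)$, $(1,1)$. Rename
these $0$, $1/2$, $1$. This identifies the pairs $(U,V)$ with the elements of
$\mathbf 3^{\Ob}$, the operations of \S2 with the pointwise operations, and
$h(x)$ with $\mu_{s(x)}$. Now apply Theorem 3.1. \hfill$\square$

\medskip

The Kleene law $x\wedge\n x\leq y\vee\n y$ holds in $\mathbf 3$, where $1/2$
lies between its two sides. The determination principle, which says that
$\nabla x$ and $\n\nabla\n x$ together determine $x$, holds in $\mathbf 3$ by
inspection. By Proposition 4.1 both hold in $A$.

\end{document}
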